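# An SQP Method for the Decentralized Optimal Control of a Random Nonlinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove local quadratic convergence, in the essential supremum norm, of an SQP method for Tikhonov-regularized, box-constrained boundary control of a nonlinear heat equation. The data are random and satisfy uniform bounds, and the actuators may have different, exogenously given information. We assume quadratic growth of the expected cost. The subproblems are solved globally in a sufficiently small trust region, exactly or with tolerances of second order. The information must either be shared after a sufficiently short delay or form a scenario pattern with chains of bounded length. The constants then do not depend on the probability law. Quadratic growth is necessary for our error estimate. For scenario patterns with fixed cells, uniform constants exist if and only if the chain lengths are bounded.

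**AMS subject classification.** 49M15, 49K40, 49K45, 90C15, 93A14.

**Keywords.** Sequential quadratic programming, heat equation, control constraints, random data, delayed sharing, quadratic growth.

## 1 Introduction

Sequential quadratic programming (SQP) replaces a nonlinear control problem by a sequence of linear-quadratic ones. Its convergence theory in function spaces rests on a Lipschitz estimate for these subproblems, see Alt [1]. Tröltzsch [15] obtained in this way local quadratic convergence for the one-dimensional heat equation with a nonlinear boundary condition. He assumed the second derivative of the Lagrange function to be coercive in all linearized directions. Several space dimensions and strongly active constraints were treated in [16]. The weakest published hypotheses known to us are those of Casas and Mateos [3], [4], namely a no-gap second order condition and strict complementarity. In finite dimensions the latter is not needed, see Bonnans [2].

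These parabolic results pass from $L_2$ to $L_\infty$ by the smoothing property of the heat equation. If the data are random and the control reacts to observations, there is no smoothing in the random variable, and an $L_2$-estimate gives no uniform bound on rare events. The closest result for this situation is due to Gobet and Grangereau [9]. They proved quadratic convergence of Newton's method, in a space of bounded processes, for convex unconstrained control of ordinary differential equations with random coefficients. Shin, Na and Anitescu [12] derived conditional mean square perturbation bounds for linear-quadratic problems on scenario trees. Both papers concern a single controller who forgets nothing.

Here we extend Theorems 6.1 and 6.2 of [15] to nonconvex problems with random data and decentralized information, that is, to team problems in the sense of Radner [11]. We assume only quadratic growth in place of coercivity, and no strict complementarity. Two kinds of information pattern are admitted:

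- delayed sharing (cf. Witsenhausen [17]) with a short delay, which includes every filtration;
- scenario patterns without long chains of overlapping information sets.

Section 6 contains the convergence theorems. Section 7 shows that the growth condition is necessary for our estimate, and that long chains rule out uniform constants even under coercivity.

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. Let $\Gamma\subset\partial D$ be a Borel set of positive surface measure (counting measure if $d=1$), and put $\Sigma=(0,T]\times\Gamma$. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, and equip $X=\Omega\times\Sigma$ with the product measure. The *information pattern* is a $\sigma$-algebra $\mathcal A$ with
$$\{\emptyset,\Omega\}\otimes\mathcal B(\Sigma)\subset\mathcal A\subset\mathcal F\otimes\mathcal B(\Sigma).$$
It does not depend on the control. Our problem reads as follows.

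**(P)** Minimize
$$J(u)=\int_X\Big(\varphi(\omega,t,x,\theta)+\frac\lambda2u^2\Big)\tag{1.1}$$
subject to
$$\begin{aligned}\theta_t&=\Delta\theta\quad\text{in }(0,T]\times D,\qquad\theta(0)=0,\\ \partial_n\theta&=b(\omega,t,x,\theta)+\kappa(\omega,t,x)u\quad\text{on }\Sigma,\\ \partial_n\theta&=0\quad\text{on }(0,T]\times(\partial D\setminus\Gamma)\end{aligned}\tag{1.2}$$
for almost every $\omega$, and to
$$u\in U^{ad}=\{u:\ u\text{ is }\mathcal A\text{-measurable},\ |u|\le1\}.\tag{1.3}$$

Here $\lambda>0$, and $\kappa$, $b$, $\varphi$ are measurable. The last two are of class $C^2$ in $\theta$, and $\varphi(\cdot,0)$ is integrable. With primes denoting derivatives in $\theta$, we require for some $L\ge1$ that
$$|\kappa|,\ |b(\cdot,0)|,\ |b'|,\ |b''|,\ |\varphi'(\cdot,0)|,\ |\varphi''|\le L,\qquad b'',\varphi''\text{ are }L\text{-Lipschitz in }\theta.\tag{1.4}$$

The problem of [15] is the case $D=(0,1)$, $\Gamma=\{1\}$, $\kappa=1$, $\varphi=\frac12(\theta-q)^2$, with $\Omega$ a single point. Random initial values and additive noise are included by subtracting the solution $\zeta$ of the uncontrolled linear equation. This replaces $b,\varphi$ by $b(\zeta+\cdot),\varphi(\zeta+\cdot)$. It preserves (1.4), possibly with a larger $L$, if $\zeta$ has a bounded trace, or if it has an integrable trace and $b$, $\varphi'$ are bounded. Unbounded multiplicative noise is not covered.

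**Notations:** $L_r=L_r(X)$ has the norm $\|\cdot\|_r$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2$. For functions on $\Sigma$, $\|\cdot\|_r$ is the norm of $L_r(\Sigma)$. Triples carry the maximum norm. $\Pi$ is the conditional expectation on $X$ with respect to $\mathcal A$, and $\Sigma^t=(t,T]\times\Gamma$. We suppress the arguments $(\omega,t,x)$. The generic constant $c$ depends only on $D,\Gamma,T,L,\lambda$ and the growth constant $\delta$ of Section 3.

## 2 Integral equations and kernel estimates

The Neumann heat kernel $G(t,x,\xi)$ of $D$ is symmetric in $(x,\xi)$, continuous and strictly positive on $(0,\infty)\times\bar D\times\bar D$. For $t\le T$ it satisfies $G\le ct^{-d/2}e^{-|x-\xi|^2/(ct)}$, see [5], [10]. Hence
$$G(t,x,\xi)\le ct^{-d/2},\qquad\int_\Gamma G(t,x,\xi)\,d\xi\le ct^{-1/2}\qquad(x\in\bar D).\tag{2.1}$$
The solution of the heat equation with zero initial value and bounded Neumann data $g$ supported in $\Sigma$ is
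$$\theta(t,x)=\int_0^t\!\!\int_\Gamma G(t-s,x,\xi)g(s,\xi)\,d\xi\,ds,\qquad\sup_{[0,T]\times\bar D}|\theta|\le c\|g\|_\infty.\tag{2.2}$$
Let $Kg$ be its trace on $\Sigma$. The adjoint $K^*$ is the same operator with time reversed. As in [15], we understand (1.2) as the equation
$$z=K(b(z)+\kappa u)\tag{2.3}$$
for the trace $z$ of $\theta$. Operators on $\Sigma$ act on functions on $X$ for each $\omega$ separately. We introduce the positive operators
$$R=\sum_{j\ge1}L^{j-1}K^j,\qquad M=R^*R.$$

**Lemma 2.1**

*(i) $R$, $R^*$ and $M$ are bounded in $L_r(\Sigma)$, $1\le r\le\infty$, and $K$ is compact in $L_2(\Sigma)$.*

*(ii) For each $\epsilon>0$ there is $c_\epsilon$ with $\|Rg\|_\infty+\|Mg\|_\infty\le\epsilon\|g\|_\infty+c_\epsilon\|g\|_1$.*

*(iii) Suppose that $|g(s,\cdot)|\le m(s)$ for $s\le t$, that $|g(s,\cdot)|\le r$ for $t<s\le t+\tau$, and that $g=0$ on $\Sigma^{t+\tau}$. Then*
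$$M|g|\le c\Big(\sqrt\tau\,r+\int_0^t(t-s)^{-1/2}m(s)\,ds\Big)\quad\text{on }\Sigma^t.$$

*Proof:* The $j$-fold convolution of $ct^{-1/2}$ is $(c\sqrt\pi)^jt^{j/2-1}/(j/2-1)!$. Summation and (2.1) give
$$|Rg(t',x)|\le c\int_0^{t'}(t'-s)^{-1/2}\|g(s,\cdot)\|_{L_\infty(\Gamma)}\,ds.\tag{2.4}$$
Thus $R$ and, by time reversal, $R^*$ are bounded in $L_\infty(\Sigma)$. Duality and interpolation cover the other exponents.

Split the integral defining $K$ at $t-s=\sigma$. The part with $t-s<\sigma$ has norm at most $c\sqrt\sigma$ in every $L_r(\Sigma)$, and the other part has a bounded kernel. This proves compactness. It also proves (ii), because $R=(I+LR)K$.

By (2.4), $R|g|$ obeys the bound of (iii) on $\Sigma^t$. The values of $R^*f$ on $\Sigma^t$ depend only on those of $f$ on $\Sigma^t$, so (iii) follows. □

**Lemma 2.2** *Let $|\beta|\le L$ and $g\in L_r$. The equations $h=K(\beta h+g)$ and $p=K^*(\beta p+g)$ have unique solutions $h=K_\beta g$ and $p=K_\beta^*g$ in $L_r$. The operators $K_\beta$, $K_\beta^*$ are adjoint to each other, and*
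$$|K_\beta g|\le R|g|,\qquad|K_\beta^*g|\le R^*|g|.$$
*For $u\in U^{ad}$, equation (2.3) has a unique solution $z\in L_\infty$, and $\|z\|_\infty\le c$.*

*Proof:* The preceding computation shows $\sum_jL^j\|K^j\|<\infty$. The linear statements follow from $K_\beta=\sum_{j\ge0}(K\beta)^jK$. For the same reason, a power of the map $z\mapsto K(b(z)+\kappa u)$ is a contraction in $L_\infty$. Finally, $z=K_\beta(b(0)+\kappa u)$ with $\beta=\int_0^1b'(sz)\,ds$. □

## 3 Optimality conditions and quadratic growth

Fix a reference control $u_o\in U^{ad}$ with state $z_o$. Put
$$\beta_o=b'(z_o),\qquad y_o=K_{\beta_o}^*\varphi'(z_o),\qquad a_o=\varphi''(z_o)+y_ob''(z_o),\qquad w_o=(z_o,u_o,y_o).$$
Thus $y_o$ is the trace of the usual adjoint state, computed for each $\omega$, and $\|y_o\|_\infty\le c$. The second order model of $J$ at $u_o$ is
$$\Psi(v)=\langle\lambda u_o+\kappa y_o,v\rangle+\tfrac12\langle\lambda v+H_ov,v\rangle,\qquad H_o=\kappa K_{\beta_o}^*a_oK_{\beta_o}\kappa.$$
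The operator $H_o$ is self-adjoint in $L_2$. By Lemma 2.2 there is a constant $\Lambda\le c$ with
$$|H_ov|\le\Lambda M|v|.\tag{3.1}$$
Our hypothesis on $u_o$ is the following *growth condition*, with constants $\delta>0$ and $\rho\in(0,\infty]$.

**(G)** $\ \Psi(v)\ge\frac\delta2\|v\|_2^2$ for all $v\in U^{ad}-u_o$ with $\|v\|_\infty\le2\rho$.

Replacing $v$ by $sv$ and letting $s\downarrow0$, we see that (G) implies
$$\langle\lambda u_o+\kappa y_o,v\rangle\ge0\qquad\forall v\in U^{ad}-u_o,\tag{3.2}$$
that is, $u_o=P_{[-1,1]}\{-\lambda^{-1}\Pi(\kappa y_o)\}$. The condition used in [15] takes here the form

**(SSC)** $\ \langle\lambda v+H_ov,v\rangle\ge\delta\|v\|_2^2$ for all $\mathcal A$-measurable $v\in L_2$.

Together with (3.2), it implies (G) with $\rho=\infty$.

**Lemma 3.1** *For $u_o+v\in U^{ad}$ we have $|J(u_o+v)-J(u_o)-\Psi(v)|\le c\|v\|_\infty\|v\|_2^2$.*

*Proof:* Let $z_o+h$ be the state of $u_o+v$. The mean value theorem and Lemma 2.2 give $\|h\|_r\le c\|v\|_r$. Moreover, $h=K_{\beta_o}(\kappa v+e)$, where
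$$e=b(z_o+h)-b(z_o)-\beta_oh=\tfrac12b''(z_o)h^2+O(|h|^3).$$
Since $\langle\varphi'(z_o),h\rangle=\langle y_o,\kappa v+e\rangle$, Taylor's formula yields
$$\int_X\big(\varphi(z_o+h)-\varphi(z_o)\big)=\langle\kappa y_o,v\rangle+\tfrac12\langle a_oh,h\rangle+O(\|h\|_3^3).$$
It remains to use $\|h-K_{\beta_o}\kappa v\|_2\le c\|e\|_2\le c\|v\|_\infty\|v\|_2$. □

**Corollary 3.2** *(G) holds for some $\delta,\rho$ if and only if there is $\delta'>0$ with $J(u)\ge J(u_o)+\delta'\|u-u_o\|_2^2$ for all admissible $u$ in an $L_\infty$-neighbourhood of $u_o$.*

Hence (G) follows from every sufficient optimality condition that yields quadratic growth. It concerns only the expected cost. The control $u_o(\omega,\cdot)$ need not be optimal in any single scenario.

## 4 SQP method and consistency estimate

Let $w=(z_w,u_w,y_w)\in L_\infty^3$ be the current iterate. We always take $u_w$ to be $\mathcal A$-measurable. Put $\beta_w=b'(z_w)$ and $a_w=\varphi''(z_w)+y_wb''(z_w)$. The next control is obtained from the problem

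**(QP)$_w$** Minimize
$$F_w(u)=\int_X\Big(\varphi'(z_w)(z-z_w)+\frac12a_w(z-z_w)^2+\frac\lambda2u^2\Big)$$
over $U_w=\{u\in U^{ad}:|u-u_w|\le\rho\}$, where $z=Z_w(u)$ solves
$$z=K\big(b(z_w)+\beta_w(z-z_w)+\kappa u\big).\tag{4.1}$$

The associated adjoint state $y=Y_w(u)$ is defined by
$$y=K^*\big(\beta_wy+\varphi'(z_w)+a_w(Z_w(u)-z_w)\big),\tag{4.2}$$
so that $F_w'(u)v=\langle\lambda u+\kappa Y_w(u),v\rangle$. For $\rho=\infty$ this is the subproblem of [15]. Note that $F_{w_o}(u_o+v)-F_{w_o}(u_o)=\Psi(v)$.

Under (G) the subproblem may be nonconvex, and there is no compactness in $\omega$. We therefore admit a tolerance $\eta\ge0$. A control $\bar u\in U_w$ is called an *$\eta$-solution* if
$$F_w(\bar u)\le F_w(u)+\eta\|u-\bar u\|_1\qquad\forall u\in U_w.\tag{4.3}$$
The $0$-solutions are the exact minimizers. The new iterate is $\bar w=(Z_w(\bar u),\bar u,Y_w(\bar u))$.

**Lemma 4.1** *Let $\varepsilon=\|w-w_o\|_\infty\le\min\{1,\rho\}$. Then (QP)$_w$ has an $\eta$-solution for every $\eta>0$. It has an exact solution if $\Omega$ is countable. It has a unique exact solution if (SSC) holds and $\varepsilon\le1/c$.*

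*Proof:* The set $U_w$ contains $u_o$ and is closed in $L_1$. On it, $F_w$ is bounded and $L_1$-Lipschitz. The first claim is therefore Ekeland's principle [7]: a lower semicontinuous function that is bounded below on a complete metric space has, for each $\eta>0$, a point with property (4.3).

Let $\Omega$ be countable. A minimizing sequence has a subsequence converging weakly in $L_2$ to an element of $U_w$. It then converges weakly in $L_2(\Sigma)$ on each atom of positive probability. Since $K$ is compact, the states converge strongly on each atom, and by dominated convergence in $L_2$. Thus the limit is a minimizer.

Finally, $K_{\beta_w}-K_{\beta_o}=K_{\beta_o}(\beta_w-\beta_o)K_{\beta_w}$ and $|a_w-a_o|\le c\varepsilon$. So the Hessians of $F_w$ and $\Psi$ differ by at most $c\varepsilon$ in the operator norm of $L_2$. Under (SSC), $F_w$ is therefore strongly convex on $U_w$ for small $\varepsilon$. □

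**Lemma 4.2** *(Consistency estimate) Let $\varepsilon=\|w-w_o\|_\infty\le1$ and $u=u_o+v\in U^{ad}$. Then*
$$\|Z_w(u)-z_o\|_\infty+\|Y_w(u)-y_o\|_\infty\le c(\varepsilon^2+\|v\|_\infty),\tag{4.4}$$
$$|F_w'(u)\tilde v-\Psi'(v)\tilde v|\le c\,\varepsilon(\varepsilon+\|v\|_\infty)\|\tilde v\|_1\qquad\forall\tilde v\in L_\infty.\tag{4.5}$$

*Proof:* Write $e[\psi]=\psi(z_w)+\psi'(z_w)(z_o-z_w)-\psi(z_o)$ and
$$e_1=e[b],\qquad e_2=y_oe[b']+e[\varphi']+(y_w-y_o)b''(z_w)(z_o-z_w).$$
By (1.4), $|e_1|+|e_2|\le c\varepsilon^2$. The differences $h=Z_w(u)-z_o$ and $p=Y_w(u)-y_o$ satisfy
$$h=K(\beta_wh+\kappa v+e_1),\qquad p=K^*(\beta_wp+a_wh+e_2).\tag{4.6}$$
Lemma 2.2 gives (4.4).

Now put $h_o=K_{\beta_o}\kappa v$ and $p_o=K_{\beta_o}^*a_oh_o$. Then
$$\begin{aligned}h-h_o&=K_{\beta_o}\big(e_1+(\beta_w-\beta_o)h\big),\\ p-p_o&=K_{\beta_o}^*\big(e_2+(\beta_w-\beta_o)p+(a_w-a_o)h+a_o(h-h_o)\big).\end{aligned}$$
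By (4.4), both are bounded by $c\varepsilon(\varepsilon+\|v\|_\infty)$. The left side of (4.5) equals $|\langle\kappa(p-p_o),\tilde v\rangle|$. □

## 5 Information patterns, Lipschitz estimate

We consider two kinds of pattern.

**(I1)** *Sharing with delay $\tau\ge0$.* There is an increasing family $(\mathcal F_t)_{0\le t<T}$ of sub-$\sigma$-algebras of $\mathcal F$ such that
$$\mathcal P_\tau\subset\mathcal A\subset\mathcal P_0.$$
Here $\mathcal P_\tau$ is generated by the sets $A\times S$ with $0\le t<T$, $A\in\mathcal F_t$ and $S\subset\Sigma^{t+\tau}$ Borel.

Thus the actuator at $(t,x)$ knows at most $\mathcal F_t$ and at least $\mathcal F_{t-\tau}$. Its recent information is arbitrary and may depend on $x$. For $\tau=0$ we obtain the predictable controls of a filtration. The data need not be adapted.

**(I2)** *Scenario pattern.* $\Omega$ is finite or countable, and each $\{\omega\}$ is an event of positive probability. $\Sigma$ is divided into Borel *cells* $\Sigma_1,\dots,\Sigma_N$ of positive measure, and for each cell a partition of $\Omega$ is given. The sets $A\times\Sigma_i$, with $A$ in the $i$-th partition, are the *nodes*. A measurable function is $\mathcal A$-measurable if and only if it is independent of $\omega$ on every node.

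Two nodes $A\times\Sigma_i$ and $A'\times\Sigma_{i'}$ are *adjacent* if $A\cap A'\ne\emptyset$. A *chain* is a sequence of distinct nodes in which consecutive nodes are adjacent. The *chain length* $\ell$ of the pattern is the supremum of the number of nodes in a chain. No relation between the partitions is required.

The next lemma holds for every $\mathcal A$. Its second inequality comes from the cutting and pasting of controls that underlies dynamic programming.

**Lemma 5.1** *Assume (G). Let $\eta\ge0$, and let $v\in U^{ad}-u_o$ with $\|v\|_\infty\le2\rho$ satisfy*
$$\Psi(v)\le\Psi(v')+\eta\|v-v'\|_1\tag{5.1}$$
*for all $\mathcal A$-measurable $v'$ lying pointwise between $0$ and $v$. Then*
$$\lambda|v|\le\eta+\Lambda\,\Pi M|v|.\tag{5.2}$$
*Moreover, for every $B\in\mathcal A$ the functions $v_1=1_Bv$ and $v_0=v-v_1$ satisfy*
$$\frac\delta2\|v_1\|_2^2\le\eta\|v_1\|_1+\Lambda\langle M|v_0|,|v_1|\rangle.\tag{5.3}$$

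*Proof:* Insert $v'=v-sv_1$ in (5.1) and let $s\downarrow0$. This gives $\Psi'(v)v_1\le\eta\|v_1\|_1$. Since $u_o+v_1$ is admissible, (3.1) and (3.2) imply
$$\lambda\int_Bv^2\le\int_B(\eta+\Lambda M|v|)|v|=\int_B(\eta+\Lambda\Pi M|v|)|v|.$$
As $B\in\mathcal A$ is arbitrary, (5.2) follows.

Next take $v'=v_0$. Because $v_0v_1=0$,
$$\Psi(v_1)+\langle H_ov_0,v_1\rangle=\Psi(v)-\Psi(v_0)\le\eta\|v_1\|_1.$$
Now (G) and (3.1) give (5.3). □

**Theorem 5.2** *(Lipschitz estimate) There is $\tau_o>0$, depending only on $D,\Gamma,T,L,\lambda,\delta$, such that under the assumptions of Lemma 5.1*

*a) $\|v\|_\infty\le c\,\eta$, if (I1) holds with $\tau\le\tau_o$;*

*b) $\|v\|_\infty\le(c\sqrt N)^\ell\,\eta$, if (I2) holds with $\ell<\infty$.*

*Proof:* a) Let $r=\|v\|_\infty$, and let $m(t)$ be the essential supremum of $|v|$ on $\Omega\times(0,t]\times\Gamma$. The function $m$ is nondecreasing, and $|v(\omega,s,x)|\le m(s)$ almost everywhere. Consequently
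$$\mu(t)=\eta+\sqrt\tau\,r+\int_0^ts^{-1/2}m(t-s)\,ds$$
is nondecreasing as well. The constants below do not depend on $\tau$.

*Conditional mean estimate.* Fix $t\in[0,T)$ and $A\in\mathcal F_t$ with $\mathbb P(A)>0$. Split $v=v_0+v_1$ as in Lemma 5.1, with the possibly empty set $B=A\times\Sigma^{t+\tau}\in\mathcal A$. For $\omega\in A$, the function $v_0(\omega,\cdot)$ vanishes after time $t+\tau$. Lemma 2.1 (iii) shows
$$M|v_0|\le c\mu(t)\quad\text{on }A\times\Sigma^t.\tag{5.4}$$
Hence (5.3) and the Cauchy–Schwarz inequality give
$$\|v_1\|_1^2\le\mathbb P(A)|\Sigma|\,\|v_1\|_2^2\le c\,\mathbb P(A)\mu(t)\|v_1\|_1.$$
The bounded deterministic function $V=\mathbb P(A)^{-1}\int_\Omega|v_1|\,d\mathbb P$ on $\Sigma$ therefore satisfies $\|V\|_1\le c\mu(t)$.

*Smoothing.* Integrate (5.2) over the sets $A\times S\in\mathcal A$, $S\subset\Sigma^{t+\tau}$. The operator $M$ is deterministic and commutes with integration over $\Omega$. By (5.4) we obtain
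$$\lambda V\le\Lambda MV+c\mu(t)\quad\text{on }\Sigma^{t+\tau},$$
while $V=0$ elsewhere. Lemma 2.1 (ii) with $\Lambda\epsilon\le\lambda/2$ yields $\|V\|_\infty\le c\mu(t)$. Using (5.4) once more,
$$\frac1{\mathbb P(A)}\int_AM|v|\,d\mathbb P\le MV+c\mu(t)\le c\mu(t)\quad\text{on }\Sigma^t.\tag{5.5}$$
This bound also covers the interval $(t,t+\tau]$, in which the event $A$ is not yet known to all actuators.

*Pointwise estimate.* Regard $\mu$ as a function on $X$ depending only on time. By (5.5) and monotonicity,
$$\int_CM|v|\le c\int_C\mu$$
for all $C=A\times(t,t']\times E$ with $A\in\mathcal F_t$ and $E\subset\Gamma$ Borel. These sets form a semi-algebra generating $\mathcal P_0$. By the monotone class theorem the inequality holds for all $C\in\mathcal P_0$, and hence for all $C\in\mathcal A$.

Since $\mu$ is $\mathcal A$-measurable, $\Pi M|v|\le c\mu$. Now (5.2) gives $|v|\le c\mu$, so that
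$$m(t)\le c(\eta+\sqrt\tau\,r)+c\int_0^t(t-s)^{-1/2}m(s)\,ds.$$
Multiply by $e^{-\sigma t}$, where $c\sqrt{\pi/\sigma}=1/2$, and take the supremum over $t$. The integral term is absorbed, and
$$r=m(T)\le c_*(\eta+\sqrt\tau\,r),\qquad c_*=2ce^{\sigma T}.$$
The assertion follows with $\tau_o=(2c_*)^{-2}$.

b) For a node $\alpha=A\times\Sigma_i$, put $P_\alpha=\mathbb P(A)$ and $n_\alpha=\|v(\omega,\cdot)\|_{L_2(\Sigma_i)}$, $\omega\in A$. Let
$$c_1=\max\{1,\ 4\Lambda\sqrt N\,\|M\|_{L_2\to L_2}/\delta\}.$$
Draw an arrow $\alpha\to\alpha'$ if the two nodes are adjacent and $n_\alpha\le c_1n_{\alpha'}$. Fix a node $\alpha_0$, and let $\mathcal S$ consist of $\alpha_0$ and all nodes that can be reached from it along arrows. We apply (5.3) to the union $B$ of these nodes.

Suppose that $\omega$ belongs to a node $\alpha\in\mathcal S$. Every node $\alpha'\notin\mathcal S$ containing $\omega$ has $n_{\alpha'}<n_\alpha/c_1$, and there are at most $N$ of them. Thus
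$$\|v_0(\omega,\cdot)\|_2\le\sqrt N\,c_1^{-1}\|v_1(\omega,\cdot)\|_2.$$
For all other $\omega$ we have $v_1(\omega,\cdot)=0$. The last term in (5.3) is therefore at most $\frac\delta4\|v_1\|_2^2$, and
$$\frac\delta4\sum_{\alpha\in\mathcal S}P_\alpha n_\alpha^2\le\eta|\Sigma|^{1/2}\sum_{\alpha\in\mathcal S}P_\alpha n_\alpha.$$
Both sums are finite, so some $\alpha\in\mathcal S$ has $n_\alpha\le4|\Sigma|^{1/2}\eta/\delta$.

A shortest path of arrows from $\alpha_0$ to $\alpha$ is a chain. Hence $n_{\alpha_0}\le c\,c_1^{\ell-1}\eta$. As $\alpha_0$ was arbitrary, $\|v(\omega,\cdot)\|_1\le c\sqrt N\,c_1^{\ell-1}\eta$ for every $\omega$. Finally, (5.2) and Lemma 2.1 (ii) give
$$\lambda\|v\|_\infty\le\eta+\frac\lambda2\|v\|_\infty+c\sup_\omega\|v(\omega,\cdot)\|_1,$$
which proves b). □

For unconstrained least squares problems with a fixed matrix, bounds independent of the weights are known from Stewart [13] and Todd [14]. The bound in b) is also independent of the number of scenarios.

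## 6 Quadratic convergence of the SQP method

We combine the consistency and Lipschitz estimates in the manner of [1], [15].

**Theorem 6.1** *Assume (1.4) and (G). Assume further either (I1) with $\tau\le\tau_o$ or (I2) with $\ell<\infty$. Then there is $\nu\ge1$ with the following property. If $\|w-w_o\|_\infty\le\min\{\rho,1/\nu\}$, $\eta\ge0$, and $\bar u$ is any $\eta$-solution of (QP)$_w$, then*
$$\|\bar w-w_o\|_\infty\le\nu\big(\|w-w_o\|_\infty^2+\eta\big).\tag{6.1}$$
*The same bound holds almost surely for the errors of the state and the adjoint state on $[0,T]\times\bar D$.*

*One can take $\nu=c$ in case (I1) and $\nu=(c\sqrt N)^\ell$ in case (I2), where $c$ depends only on $D,\Gamma,T,L,\lambda,\delta$.*

*Proof:* Put $\varepsilon=\|w-w_o\|_\infty$, $v=\bar u-u_o$ and $r=\|v\|_\infty$. Since $\varepsilon\le\rho$, we have $u_o\in U_w$ and $r\le2\rho$.

Let $v'$ be $\mathcal A$-measurable and lie between $0$ and $v$. Then $u_o+v'\in U_w$, and the segment from $v'$ to $v$ stays in the $L_\infty$-ball of radius $r$. Integrating (4.5) along this segment and using (4.3), we find
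$$\Psi(v)\le\Psi(v')+\big(\eta+c\varepsilon(\varepsilon+r)\big)\|v-v'\|_1.$$
Let $c_S\ge1$ be the applicable constant of Theorem 5.2. Then
$$r\le c_S(\eta+c\varepsilon^2+c\varepsilon r).$$
For $\varepsilon\le(2cc_S)^{-1}$ this gives $r\le2c_S(\eta+c\varepsilon^2)$. Together with (4.4), we obtain (6.1) for $\nu$ a sufficiently large multiple of $c_S$.

The Neumann data of the state and adjoint errors are the expressions in parentheses in (4.6). They obey a bound of the same form, and (2.2) extends it to $[0,T]\times\bar D$. □

The complete method reads as follows.

**(SQP)** *Choose $w_1$. Given $w_k$, compute an $\eta_k$-solution $u_{k+1}$ of (QP)$_{w_k}$ and set $w_{k+1}=(Z_{w_k}(u_{k+1}),u_{k+1},Y_{w_k}(u_{k+1}))$.*

**Theorem 6.2** *Let the assumptions of Theorem 6.1 hold, and let $0<\gamma<1$, $\gamma\le2\nu\rho$. Suppose that*
$$\|w_1-w_o\|_\infty\le\frac\gamma{2\nu},\qquad0<\eta_k\le\frac{\gamma^{2^k}}{(2\nu)^2}.$$
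*Then (SQP) is well defined, and every sequence it generates satisfies*
$$\|w_k-w_o\|_\infty\le\frac{\gamma^{2^{k-1}}}{2\nu}.\tag{6.2}$$
*If $\Omega$ is countable or (SSC) holds, one may take $\eta_k=0$, and then*
$$\|w_{k+1}-w_o\|_\infty\le\nu\|w_k-w_o\|_\infty^2.$$
*Under (SSC) this exact sequence is unique, and $\rho=\infty$ is allowed.*

*Proof:* We may assume that $\nu$ exceeds the constant in Lemma 4.1. If (6.2) holds for $k$, then $\|w_k-w_o\|_\infty\le\min\{\rho,1/\nu\}$. Lemma 4.1 provides the next iterate, and (6.1) gives
$$\|w_{k+1}-w_o\|_\infty\le2\nu\,\frac{\gamma^{2^k}}{(2\nu)^2}=\frac{\gamma^{2^k}}{2\nu}.$$
The same induction applies to exact solutions. Their existence and uniqueness in the stated cases follow from Lemma 4.1. Finally, (SSC) and (3.2) give (G) with $\rho=\infty$. □

If $\Omega$ is a single point, (I1) holds with $\tau=0$. With (SSC), $\rho=\infty$ and $\eta_k=0$ we then recover the convergence theorems of [15]. Under (G) alone we do not assert uniqueness of the iterates.

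A starting point can be built from any $u\in U^{ad}$ for which $\operatorname{ess\,sup}_\omega\|u(\omega,\cdot)-u_o(\omega,\cdot)\|_1$ is small enough. Its state satisfies $|z-z_o|\le LR|u-u_o|$. By Lemma 2.1 (ii), $z$ and hence the adjoint state $y$ are uniformly close to $z_o$ and $y_o$. One can then take
$$w_1=\big(z,\ P_{[-1,1]}\{-\lambda^{-1}\Pi(\kappa y)\},\ y\big).$$

## 7 Necessity of the assumptions

We first show that (6.1) forces quadratic growth. Ekeland's principle is used in a related way in [6].

**Theorem 7.1** *Assume (1.4), and let $\mathcal A$ and $u_o\in U^{ad}$ be arbitrary. Suppose that for some $\nu,\eta_o>0$, estimate (6.1) holds at $w=w_o$ for all $\eta$-solutions with $0<\eta\le\eta_o$. Then (G) holds with $\delta=\min\{1/(2\nu),\eta_o/4\}$ and with $\rho/2$ in place of $\rho$.*

*Proof:* Put $\Psi_\delta(v)=\Psi(v)-\frac\delta2\|v\|_2^2$ and let $0<\eta\le\eta_o/2$. By Ekeland's principle there is $\bar v\in U_{w_o}-u_o$ with
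$$\Psi_\delta(\bar v)\le\Psi_\delta(v)+\eta\|v-\bar v\|_1\qquad\forall v\in U_{w_o}-u_o.\tag{7.1}$$
We have $\|\bar v\|_2^2-\|v\|_2^2\le2\|\bar v\|_\infty\|v-\bar v\|_1$. So $u_o+\bar v$ solves (QP)$_{w_o}$ with tolerance $\eta+\delta\|\bar v\|_\infty\le\eta_o$. By (6.1),
$$\|\bar v\|_\infty\le\nu\eta+\tfrac12\|\bar v\|_\infty,$$
that is, $\|\bar v\|_\infty\le2\nu\eta$. Letting $\eta\downarrow0$ in (7.1), we obtain $\Psi_\delta(v)\ge0$. □

Next we show that along a long chain the error of one step can be amplified from node to node.

**Theorem 7.2** *Fix $D,\Gamma,T,\lambda,\rho$ and cells $\Sigma_1,\dots,\Sigma_N$, $N\ge2$. There is $L$, and for each $m\ge2$ a number $\ell_m$, with the following property. For every scenario pattern with these cells and $\ell\ge\ell_m$, there are positive scenario probabilities, data satisfying (1.4), and a point $w$ such that*

- *$w_o=0$ satisfies (3.2) and (SSC) with $\delta=\lambda$;*
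- *$\|w-w_o\|_\infty=2^{-m}$;*
- *the unique solution of (QP)$_w$ has $\|\bar u-u_o\|_\infty=\min\{1,\rho\}$.*

*For $N=2$ one can take $\ell_m=m+1$.*

*Proof:* a) *Selection of a chain.* We need distinct nodes $\alpha_j=A_j\times\Sigma_{i_j}$ and distinct scenarios $\omega_j$, $1\le j\le m$, such that
$$\omega_k\in A_j\iff k\in\{j,j+1\}\qquad(1\le j,k\le m).\tag{7.2}$$
For $N=2$, take a chain $\alpha_0,\dots,\alpha_m$ and $\omega_j\in A_{j-1}\cap A_j$. Then (7.2) holds because each scenario lies in exactly two nodes.

In general, consider the bipartite graph that joins each scenario to the $N$ nodes containing it. Given a chain of $\ell_m$ nodes, join each consecutive pair through one common scenario. This yields a connected subgraph with at least $\ell_m$ vertices and degrees at most $N$. It contains a path whose length tends to infinity with $\ell_m$.

By a theorem of Galvin, Rival and Sands [8], for all $k,k'$ there is $k''$ such that every graph with a path on $k''$ vertices contains a complete bipartite subgraph $K_{k,k}$ or an induced path on $k'$ vertices. Our graph contains no $K_{N+1,N+1}$. For large $\ell_m$ it therefore has an induced path $\omega_1,\alpha_1,\dots,\omega_m,\alpha_m$, which is (7.2).

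In both cases $i_{j-1}\ne i_j$, since $\alpha_{j-1}$ and $\alpha_j$ are distinct nodes containing $\omega_j$.

b) *Amplification.* Choose $t_o>0$ so that each set $\Sigma_i\setminus\Sigma^{T-t_o}$ has positive measure, and put $S_j=\Sigma_{i_j}\setminus\Sigma^{T-t_o}$. The kernel $G$ has a positive lower bound for $t_o/2\le t\le T$. Hence the kernel of $W=K^*K$ has a positive lower bound when both times are at most $T-t_o$. So there is $c_o>0$, independent of the pattern and of $m$, with
$$\int_{S_j}K^*1\ge c_o,\qquad\int_{S_j}Wg\ge c_o\|g\|_1\quad\text{for }g\ge0\text{ vanishing on }\Sigma^{T-t_o}.$$

Fix $s\in(0,1]$ such that $s^2W$ has norm at most $\lambda/2$ in $L_1(\Sigma)$ and $L_\infty(\Sigma)$. Then $E_j=\lambda+s^21_{S_j}W1_{S_j}$ is invertible in $L_\infty(S_j)$ and has norm at most $2\lambda$ in $L_1(S_j)$. With $\varepsilon=2^{-m}$, define functions $f_j$ supported in $S_j$ by
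$$E_1f_1=-s\varepsilon^21_{S_1}K^*1,\qquad E_jf_j=-sL\,1_{S_j}W|f_{j-1}|\quad(2\le j\le m).\tag{7.3}$$
Taking $L_1$-norms, we obtain
$$\|f_m\|_1\ge4^{-m}\,\frac{sc_o}{2\lambda}\Big(\frac{sLc_o}{2\lambda}\Big)^{m-1}.$$
We fix $L$ so large that the right side is at least $2|\Sigma|$ for all $m\ge2$. Then $\|f_m\|_\infty\ge2$.

c) *The data.* Put $\sigma_j=\operatorname{sign}f_j$ and $\sigma_0=0$. Let $b=0$ and
$$\kappa(\omega_j,\cdot)=s1_{S_j}+L\sigma_{j-1},$$
with $\kappa=0$ in all other scenarios. The two summands have disjoint supports, so $|\kappa|\le L$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=0$ near $0$ and $\chi=1$ near $1$. Let $\varphi(0)=0$, with $\varphi'(\theta)=\theta+\varepsilon^2\chi(\theta/\varepsilon)$ in scenario $\omega_1$ and $\varphi'(\theta)=\theta$ otherwise. Then (1.4) holds, provided $L$ was chosen at least $1+\|\chi'\|_\infty+\|\chi''\|_\infty$. For $u_o=0$ we have $z_o=y_o=0$ and $a_o=1$. This gives (3.2) and (SSC) with $\delta=\lambda$.

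Take $w=(\varepsilon1_{\{\omega_1\}},0,0)$. Up to a constant,
$$F_w(u)=\tfrac12\|K\kappa u\|_2^2+\tfrac\lambda2\|u\|_2^2+\varepsilon^2\langle1_{\{\omega_1\}},K\kappa u\rangle.$$
This functional is strongly convex, so (QP)$_w$ has a unique solution $\bar u$. For a small $p>0$, give $\omega_j$ the weight $p^j$. Distribute the weight $p^{m+1}$ among the remaining scenarios, if there are any, and normalize.

d) *The SQP step.* Suppose that $\|\bar u\|_\infty<\min\{1,\rho\}$. Then $F_w'(\bar u)$ vanishes in all bounded $\mathcal A$-measurable directions. Let $u_j$ be the restriction to $S_j$ of the value of $\bar u$ on $\alpha_j$. By (7.2),
$$\lambda u_j+\pi_js1_{S_j}\big[W(su_j+L\sigma_{j-1}u_{j-1})+1_{\{j=1\}}\varepsilon^2K^*1\big]+\pi_j'L\sigma_jW(su_{j+1}+L\sigma_ju_j)=0.$$
Here $\pi_j=\mathbb P(\omega_j)/\mathbb P(A_j)$ and $\pi_j'=\mathbb P(\omega_{j+1})/\mathbb P(A_j)$, with $\pi_m'=0$ and $u_0=u_{m+1}=0$.

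As $p\downarrow0$ we have $\pi_j\to1$ and $\pi_j'\to0$. The limit system is block triangular with invertible diagonal blocks $E_j$. By (7.3), its solution is $(f_j)$. For small $p$, the system therefore has a unique solution in $\prod_jL_\infty(S_j)$, and this solution has $\|u_m\|_\infty>1$. This contradicts our supposition. □

**Corollary 7.3** *Fix $D,\Gamma,T,\lambda,\rho$ and the cells. For a class of scenario patterns with these cells, the following are equivalent.*

*(i) The chain lengths are bounded on the class.*

*(ii) For all $L$ and $\delta$ there is one $\nu$ such that (6.1) holds whenever $\|w-w_o\|_\infty\le\min\{\rho,1/\nu\}$, for all patterns of the class, all positive scenario probabilities, all data with (1.4) and all $u_o$ with (G).*

*Proof:* Theorem 6.1 shows that (i) implies (ii). If (ii) holds and (i) fails, Theorem 7.2 gives $\min\{1,\rho\}\le\nu4^{-m}$ for all large $m$, which is impossible. □

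For $N=2$, $\rho=\infty$, $\delta=\lambda$ and $L$ as in Theorem 7.2, the best such $\nu$ for a pattern of finite chain length $\ell\ge3$ lies between $2^{\ell-1}$ and $c^\ell$. So the exponential dependence in Theorem 6.1 cannot be avoided. Moreover, every scenario pattern satisfies (I1) with $\tau=T$ and $\mathcal F_t=\mathcal F$. Hence the restriction on the delay cannot be dropped from Theorem 6.1 either.
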